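\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ku}{\overline{\kappa}}
\newcommand{\kl}{\underline{\kappa}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Net}{\mathfrak N}

\title{Differentially Private Consensus for Multi-Agent Systems with
Unbounded Delays and Switching Topologies:\\ A Sharp Worst-Case Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast delays may grow before consensus and differential
privacy become incompatible in the Laplace message-perturbation protocol
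for discrete-time first-order multi-agent systems. The private data are the
initial histories. Every agent broadcasts at every step, with fresh noise of
scale proportional to $(k+1)^\gamma$, $\gamma\ge0$. The data used at time $k$
may date back to time $qk$, $0<q<1$, up to an additive constant. The directed
graph may switch deterministically, provided that over long windows it
contains a spanning tree and its average in-degrees are at least a fraction
$\nu$ of the in-degree bound. If $\gamma<1/2$ and
$(1-\gamma)\ln(1/q)<\nu$, then one explicit design gives mean square strong
consensus, almost sure strong consensus, and a prescribed level of
infinite-horizon $\epsilon$-differential privacy on all such networks. For six
or more agents, this condition is also necessary, whatever deterministic gain
sequence is used. Consensus alone imposes no restriction on $q$. The proof
combines an exact formula for the privacy loss with upper and lower estimates
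for fundamental solutions. For $\gamma<1/2$ and six or more agents, we also
find the threshold for $(\epsilon,\delta)$-privacy and, on a subclass of
networks, the threshold for agents that may stay silent.
\end{abstract}

\section{Introduction}

Consensus algorithms let the members of a multi-agent system (MAS) agree on a
common value through local messages, and they are a component of many methods
for sensor fusion, vehicle coordination, and distributed optimization. In a
real network, links come and go, and the available data can be very old. The
messages may also reveal positions, measurements, or opinions to anyone who
listens. It is therefore natural to ask how much delay a consensus algorithm
can tolerate when it must protect these data as well.

Without a privacy requirement, the effects of delay and switching are well
studied. Delay margins for fixed graphs were found in \cite{OM,BF}, and
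connectivity conditions for switching graphs and delayed links were given in
\cite{Mor,PC}. Additive noises are usually attenuated by a decreasing gain.
Such algorithms were analyzed in the presence of delays in
\cite{LXZ,Hua,ZLZ}. In particular, Huang \cite{Hua} derived mean square
consensus over switching digraphs from the ergodicity of backward products.

Differentially private consensus was introduced in \cite{HMD}, and its
trade-off between privacy and accuracy was analyzed in \cite{NTC}. Both papers
use decaying noises. Wang, Ke, and Zhang \cite{WKZ} showed, for fixed
undirected signed graphs without delay, that the noise variance may increase
with time. Recent directions include privacy on affine manifolds \cite{RWYS}
and privacy obtained from inherent channel noise \cite{MSLC}.

The closest work is that of Wang, Zong, Wang, and Zhang \cite{WZWZ}. They
proposed to protect the whole initial history of a delayed system, and they
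proved that strong consensus and infinite-horizon privacy can hold together
with noise scales of order $k^\gamma$, $0\le\gamma<1/2$. Another version of
their paper adds accuracy estimates. Their graph is fixed, their delay is a
single constant, and their conditions are sufficient only. They leave
switching topologies as an open problem.

This paper keeps their protocol and their notion of privacy, allows switching
graphs and delays of size up to $(1-q)k$ at time $k$, and finds the exact
range in which their conclusion survives. With $\nu$ denoting the ratio of
the guaranteed average in-degree to the in-degree bound, this range is
\begin{equation}\label{eq:threshold}
 \gamma<\tfrac12\qquad\text{and}\qquad(1-\gamma)\ln(1/q)<\nu .
\end{equation}
The second inequality expresses a conflict. Privacy requires an agent to
forget its history quickly, which calls for a large gain, whereas stability
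limits the gain that can be spent within one delay window.

The contributions are the following.
\begin{itemize}
\item Under \eqref{eq:threshold}, one explicit design achieves mean square
strong consensus, almost sure strong consensus, and a prescribed privacy
budget on every network of Definition~\ref{def:class}. If $N\ge6$ and
\eqref{eq:threshold} fails, no deterministic gain sequence does so, even with
an arbitrarily large budget (Theorem~\ref{thm:main}). For $N\ge6$, some
nondecreasing common noise scale works if and only if $q>e^{-2\nu}$.

\item The least privacy budget of the protocol is computed exactly, for all
deterministic gains, noise scales, graphs, and delays
(Theorem~\ref{thm:privacy}). It replaces the upper bound in \cite{WZWZ} and
makes the impossibility result provable.

\item The power-law design of \cite{WZWZ}, with gain of order $k^{-\beta}$,
remains valid under switching and delays on time scales $o(k^\beta)$. The
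certified decay rate of the sensitivity is more than twice the general rate
obtained there (Corollary~\ref{cor:power}).

\item For $N\ge6$ and $0\le\gamma<1/2$, the factor $1-\gamma$ in
\eqref{eq:threshold} becomes $1/2-\gamma$ under
$(\epsilon,\delta)$-privacy. It becomes $\gamma$ when agents may stay silent,
for networks with bounded connectivity windows and sender-side delays
(Theorem~\ref{thm:variants}).
\end{itemize}

Several tools are borrowed. The reconstruction of the states from the
transcript and the use of fundamental solutions follow \cite{WZWZ}; see also
\cite{HMD,NTC}. Comparison with a positive scalar solution comes from
oscillation theory \cite{GL}, and the propagation of bounds along spanning
trees is standard in consensus theory \cite{Mor}. Our gain is of the
act-and-wait type \cite{Ins}. The sawtooth delays in the lower bound are the
classical extremal delays of the Myshkis theorem; see \cite{Mal}.

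In what follows, $\one$ is the all-ones vector and $\mathbf e_i$ is the $i$th
unit vector of $\mathbb R^N$. We write $\|\cdot\|$ for the Euclidean norm and
its operator norm, $\|\cdot\|_1$ for the $\ell^1$ norm, and
$a_+=\max\{a,0\}$. The law $\mathrm{Lap}(0,b)$ has density $e^{-|x|/b}/(2b)$
and variance $2b^2$. Time intervals consist of integers, and empty sums are
zero. The letter $C$ denotes a positive constant that does not depend on time
and may change from line to line.

\section{Preliminaries and problem formulation}

This section describes the networks, the protocol, and the two requirements.
It then states two estimates for fundamental solutions, which are proved in
Appendices~\ref{app:local} and~\ref{app:network}.

\subsection{Graph theory}

There are $N\ge2$ agents. The graph at time $k\ge0$ has the nonnegative
adjacency matrix $A(k)=[a_{ij}(k)]$, with $a_{ii}(k)=0$. The link $(j,i)$ from
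Agent $j$ to Agent $i$ is active if $a_{ij}(k)>0$, and sums over $j$ run over
the active links. The in-degree of Agent $i$ is
$\kappa_i(k)=\sum_ja_{ij}(k)$. For $\alpha>0$, a nonnegative matrix $[m_{ij}]$
is called \emph{$\alpha$-rooted} if the links $(j,i)$ with $m_{ij}\ge\alpha$
contain a directed spanning tree.

\subsection{Problem formulation}

Agent $i$ has a state $x_i(k)\in\mathbb R^n$ and a deterministic initial
history $H_i=\{x_i(r)\}_{r=-d}^0$, where $d\ge0$. At each time $k\ge0$,
Agent $j$ broadcasts
\begin{equation}\label{eq:message}
 \theta_j(k)=x_j(s_j(k))+w_j(k),\qquad -d\le s_j(k)\le k .
\end{equation}
All entries of all noise vectors are independent, and those of $w_j(k)$ have
the law $\mathrm{Lap}(0,b_j(k))$, $b_j(k)>0$. A link $(j,i)$ that is active at
time $k$ delivers the message with index $\iota_{ij}(k)\in[0,k]$. No link
delivers the same message twice, but messages may be lost or reordered. The
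delivered message has the time stamp $\sigma_{ij}(k)=s_j(\iota_{ij}(k))$, and
the receiver compares it with its own state at that time:
\begin{equation}\label{eq:protocol}
 x_i(k+1)=x_i(k)+c(k)\sum_ja_{ij}(k)
 \bigl[\theta_j(\iota_{ij}(k))-x_i(\sigma_{ij}(k))\bigr].
\end{equation}
The gain $c(k)\ge0$ and the scales $b_j(k)$ are deterministic and public.

We call $(A,s,\iota)$ a \emph{network}. It is deterministic, and the
eavesdropper may know it. The model of \cite{WZWZ} is the case $A(k)\equiv A$,
$s_j(k)=k-d$, $\iota_{ij}(k)=k$. Our basic assumption is as follows.
\begin{itemize}
\item[(A1)] $\kappa_i(k)\le\ku$ for all $i,k$. There is a nondecreasing
integer sequence $\varphi(k)\in[-d,k]$ with $\varphi(k)\to\infty$ such that
$s_j(k)\ge\varphi(k)$ for all $j$, and $\sigma_{ij}(k)\ge\varphi(k)$ on all
active links.
\end{itemize}

\begin{definition}\label{def:class}
Fix $q\in(0,1)$, $0<\kl\le\ku$, and a sequence $B(k)\ge1$ with $B(k)=o(k)$.
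The class $\Net$ consists of the networks that satisfy (A1) with
$\varphi(k)=\lfloor qk\rfloor-d$ and for which there is $\alpha_0>0$ such
that, whenever $t\ge0$ and $k-t>B(k)$,
\begin{itemize}
\item[(B1)] $\sum_{u=t}^{k-1}\kappa_i(u)\ge\kl\,(k-t-B(k))$ for every $i$;
\item[(B2)] $\sum_{u=t}^{k-1}A(u)$ is $\alpha_0(k-t-B(k))$-rooted.
\end{itemize}
The subclass with $\iota_{ij}(k)\equiv k$, in which all delay arises at the
sender, is denoted by $\Net_0$. We put
\[
 \nu:=\kl/\ku\in(0,1],\qquad \tau:=\ln(1/q).
\]
\end{definition}

\begin{remark}
A fixed graph with a spanning tree and in-degrees in $[\kl,\ku]$, together
with the constant delay $d$, belongs to $\Net_0$ for every $q$. More
generally, suppose that $k^{-1}\sum_{u<k}A(u)$ converges to a matrix $\bar A$
with a spanning tree and row sums at least $\kl$. Then (B1) and (B2) hold
with $B(k)=1+C\max_{t\le k}\|\sum_{u<t}A(u)-t\bar A\|=o(k)$. This covers
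periodic switching, and almost every path of a bounded stationary ergodic
switching process, whenever the mean is such a matrix.
\end{remark}

\begin{definition}
The protocol achieves \emph{mean square strong consensus} if, for each
history, all $x_i(k)$ converge in $L^2$ to one random vector $x^*$.
\emph{Almost sure strong consensus} and \emph{consensus in probability} are
defined by the corresponding modes of convergence. Either form of strong
consensus implies consensus in probability.
\end{definition}

The adjacency relation below is that of \cite{WZWZ}.

\begin{definition}
Fix $\Delta_H>0$. Two global histories $H^a,H^b$ are \emph{adjacent} if they
differ for only one agent $i$ and
$\sum_{r=-d}^0\|x_i^a(r)-x_i^b(r)\|_1\le\Delta_H$. Let $\mathcal M(H)$ be the
infinite transcript $(\theta_j(k))_{j\le N,\,k\ge0}$. The protocol is
\emph{$(\epsilon,\delta)$-differentially private} if
\begin{equation}\label{eq:dp}
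 \mathbb P\{\mathcal M(H^a)\in\mathcal O\}
 \le e^\epsilon\,\mathbb P\{\mathcal M(H^b)\in\mathcal O\}+\delta
\end{equation}
for all adjacent histories and all $\mathcal O$ in the product Borel
$\sigma$-algebra. For $\delta=0$ it is called
\emph{$\epsilon$-differentially private}.
\end{definition}

The problem is to choose the gain and the noise scales, knowing only the
parameters of $\Net$, so that consensus and privacy hold on every network in
$\Net$.

\subsection{Fundamental solutions for delayed difference equations}

Two homogeneous equations govern the protocol. Consensus depends on the
noise-free network equation
\begin{equation}\label{eq:network}
 y_i(k+1)=y_i(k)+c(k)\sum_ja_{ij}(k)
 \bigl[y_j(\sigma_{ij}(k))-y_i(\sigma_{ij}(k))\bigr],\qquad y(k)\in\mathbb R^N .
\end{equation}
Privacy depends on the scalar equation of Agent $i$,
\begin{equation}\label{eq:local}
 y(k+1)=y(k)-c(k)\sum_ja_{ij}(k)\,y(\sigma_{ij}(k)).
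\end{equation}
For $t\ge0$, let $\Phi(k,t)$ be the matrix solution of \eqref{eq:network} on
$k\ge t$ with $\Phi(t,t)=I_N$ and $\Phi(k,t)=0$ for $k<t$. Define
$\Gamma_i(k,t)$ from \eqref{eq:local} in the same way. For $r\in[-d,0]$, let
$\Gamma_{h,i}(k,r)$ solve \eqref{eq:local} on $k\ge0$, with the initial
history equal to $1$ at $r$ and $0$ elsewhere. Put
\[
 S(k):=\sum_{u=0}^{k-1}c(u),\qquad K_i(k):=\sum_{u=0}^{k-1}c(u)\kappa_i(u).
\]

The graph switches, so \eqref{eq:network} cannot be decoupled by eigenvalues.
We use instead a connectivity condition and a nonoscillation condition.
\begin{itemize}
\item[(A2)] There are $\alpha,M>0$ and times $0\le t_0<t_1<\cdots$ such that,
for all $l$, $S(t_{l+1})-S(t_l)\le M$ and
$\sum_{k=t_l}^{t_{l+1}-1}c(k)A(k)$ is $\alpha$-rooted.
\item[(A3)] There are $k_0\ge0$, $\mu>\ku$, $\Lambda>0$, and a positive
nonincreasing sequence $\{z(k)\}_{k\ge-d}$ such that
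\[
 \mu c(k)z(\varphi(k))\le z(k)-z(k+1)\le\Lambda c(k)z(k+1),\qquad k\ge k_0 .
\]
\end{itemize}
Let $t\ge k_0$. Summing the left inequality over the $k\ge t$ with
$\varphi(k)\le t$, for which $z(\varphi(k))\ge z(t)$, gives
\begin{equation}\label{eq:mass}
 \sum_{k\ge t:\ \varphi(k)\le t}c(k)\le1/\mu .
\end{equation}
The choice $t=\max\{\varphi(k),k_0\}$ then shows that
\begin{equation}\label{eq:h}
 S(k+1)-S(\varphi(k))\le h:=S(k_0)+1/\mu,\qquad k\ge0 .
\end{equation}

\begin{lemma}\label{lem:local}
Assume \textup{(A1)} and \textup{(A3)}. Then, for all $i$, $k\ge-d$, and
$r\in[-d,0]$,
\[
 |\Gamma_{h,i}(k,r)|\le C_he^{-K_i(k)},\qquad C_h=11e^{2\ku S(k_0)} .
\]
If $k_0=0$, and $c(k)=0$ whenever $\varphi(k)<0$, then one may take $C_h=1$.
\end{lemma}

\begin{lemma}\label{lem:network}
Assume \textup{(A1)--(A3)}. Then there are $C,\varrho>0$ and a bounded
sequence $p(t)\in\mathbb R^N$ such that
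\begin{equation}\label{eq:Phi}
 \|\Phi(k,t)-\one p(t)^\top\|\le Ce^{-\varrho(S(k)-S(t))},\qquad k\ge t\ge0 .
\end{equation}
Moreover, every solution of \eqref{eq:network} converges to a multiple of
$\one$.
\end{lemma}

\begin{remark}\label{rem:e}
Condition (A3) follows from the classical type of bound \cite{GL}
\[
 \limsup_{k\to\infty}\,[S(k+1)-S(\varphi(k))]<1/(e\ku).
\]
Take $h_0$ strictly between the two sides, $\Lambda=1/h_0$, $\mu=\Lambda/e$,
and $z(k)=\prod_{u=0}^{k-1}(1+\Lambda c(u))^{-1}$. The right inequality in
(A3) is then an equality. The left one holds for large $k$ because
$z(\varphi(k))\le e\,z(k+1)$.
\end{remark}

\section{Consensus}

We first pass from Lemma~\ref{lem:network} to the noisy system, and then
construct the gain used in the main theorem. Let $\bar b(k)$ be the largest of
the scales $b_j(\iota_{ij}(k))$ over the links active at time $k$, or zero if
there are none.

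\begin{theorem}\label{thm:consensus}
Assume \textup{(A1)--(A3)} and $\sum_kc(k)^2\bar b(k)^2<\infty$. Then the
protocol achieves mean square strong consensus and almost sure strong
consensus, and $\E x^*$ is the limit of the noise-free system.
\end{theorem}

\begin{proof}
The coordinates do not interact, so let $n=1$. By linearity, $x$ is the sum of
the noise-free solution and one noise response for each link. The noise-free
solution reaches consensus by Lemma~\ref{lem:network}. The response of the
link $(j,i)$ is
\[
 X(k)=\sum_{t=0}^{k-1}\Phi(k,t+1)\mathbf e_i\,\xi(t),\qquad
 \xi(t)=c(t)a_{ij}(t)w_j(\iota_{ij}(t)),
\]
where $\xi(t)=0$ if the link is inactive. No message is delivered twice on
this link, so the $\xi(t)$ are independent. They are centered, and
$\E\xi(t)^2\le2\ku^2v(t)$ with $v(t)=c(t)^2\bar b(t)^2$.

Write $X(k)=m(k)\one+y(k)$, where $m(k)=\sum_{t<k}p_i(t+1)\xi(t)$. The
martingale $m(k)$ is bounded in $L^2$, so it converges almost surely and in
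$L^2$ to a centered limit. It remains to prove that $y(k)\to0$ in both senses.
By \eqref{eq:Phi},
\begin{equation}\label{eq:second}
 \E\|y(k)\|^2\le C\sum_{t<k}e^{-2\varrho(S(k)-S(t+1))}v(t).
\end{equation}

Condition (A2) implies $S(k)\to\infty$. Hence the sets
$J_l=\{k\ge0:l\le S(k)<l+1\}$, $l\ge0$, are finite intervals, possibly empty,
that partition the time axis. Put
\[
 W_l:=\sum_{t\ge0:\ S(t)<l+1}e^{-2\varrho(l-S(t))}v(t).
\]
Exchanging the sums gives $\sum_lW_l\le C\sum_tv(t)<\infty$. Also
$\sum_{k\in J_l}v(k)\le W_l$. By \eqref{eq:h} and \eqref{eq:second},
$\E\|y(s)\|^2\le CW_l$ whenever $k\in J_l$ and $\varphi(k)\le s\le k$.

The term $m(k)\one$ cancels in differences between agents. Therefore
\[
 y(k+1)=y(k)+c(k)f(k)+\bigl(\mathbf e_i-p_i(k+1)\one\bigr)\xi(k),
\]
where $f(k)$ is the vector of the sums over neighbors in \eqref{eq:network},
evaluated on $y$. For $k\in J_l$ we have $\E\|f(k)\|^2\le CW_l$, and
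$\sum_{k\in J_l}c(k)\le1+h$. Sum the recursion from the first point of $J_l$.
Minkowski's inequality for the drift and Doob's inequality for the noise give
\[
 \E\max_{k\in J_l}\|y(k)\|^2\le CW_l .
\]
These bounds are summable in $l$, so $y(k)\to0$ almost surely and in $L^2$.
\end{proof}

The next gain acts in pulses. After each pulse it waits until every sample
taken before the end of that pulse has expired. Given $g>0$ and integers
$\ell_m\ge1$, define
\begin{equation}\label{eq:pulse}
\begin{gathered}
 T_0=\lceil(d+1)/q\rceil,\qquad U_m=T_m+\ell_m,\qquad
 T_{m+1}=\lceil(U_m+d)/q\rceil,\\
 c(k)=\begin{cases}g/\ell_m,&T_m\le k<U_m,\ m\ge0,\\0,&\text{otherwise.}\end{cases}
\end{gathered}
\end{equation}
For $\varphi(k)=\lfloor qk\rfloor-d$, we then have $\varphi(T_0)\ge1$ and
$\varphi(T_{m+1})\ge U_m$.

\begin{corollary}\label{cor:pulse}
Let $0<g<1/\ku$ and $B(U_m)/\ell_m\to0$. On every network in $\Net$, the gain
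\eqref{eq:pulse} satisfies \textup{(A2)}, and \textup{(A3)} with $k_0=0$. If
also $b_j(k)=b_0(k+1)^\gamma$, $\gamma\ge0$, and
$\sum_mU_m^{2\gamma}/\ell_m<\infty$, then both forms of strong consensus hold.
For $\gamma<1/2$ and any $q$, the conditions on $\ell_m$ are met by
$\ell_m=\lceil\eta T_m\rceil$, $\eta>0$.
\end{corollary}

\begin{proof}
The block $[T_m,T_{m+1})$ has total gain $g$. By (B2), its gain-weighted
adjacency matrix is $(g\alpha_0/2)$-rooted for large $m$. This gives (A2).

Choose $\mu\in(\ku,1/g)$. Let $z(k)=1$ for $k\le T_0$, and let
$z(k+1)=z(k)-\mu c(k)z(T_m)$ for $k\in[T_m,T_{m+1})$. On this block,
$z(k+1)\ge(1-\mu g)z(T_m)>0$, so the right inequality in (A3) holds with
$\Lambda=\mu/(1-\mu g)$. Moreover, $z(\varphi(k))\le z(T_m)$ on the block.
This is clear for $m=0$. For $m\ge1$ it follows from $\varphi(k)\ge U_{m-1}$
and $z(U_{m-1})=z(T_m)$. Hence the left inequality holds as well.

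Since $\sum_kc(k)^2\bar b(k)^2\le g^2b_0^2\sum_mU_m^{2\gamma}/\ell_m$,
Theorem~\ref{thm:consensus} applies. Finally, let
$\ell_m=\lceil\eta T_m\rceil$. Then $U_m/\ell_m\le1+1/\eta$, so
$B(U_m)/\ell_m\to0$. Also $T_{m+1}/T_m\to(1+\eta)/q>1$, so
$U_m^{2\gamma}/\ell_m=O(T_m^{2\gamma-1})$ is summable.
\end{proof}

\section{Privacy analysis}

By Corollary~\ref{cor:pulse}, consensus is possible for every $q$. We now
compute the privacy loss and show that it does restrict $q$. For $p=1,2$,
define
\begin{equation}\label{eq:E}
 \mathcal E_p:=\Delta_H\max_{1\le i\le N}\ \max_{-d\le r\le0}
 \Biggl(\sum_{k=0}^\infty
 \frac{|\Gamma_{h,i}(s_i(k),r)|^p}{b_i(k)^p}\Biggr)^{1/p}\in[0,\infty].
\end{equation}

\begin{theorem}\label{thm:privacy}
Consider any network, gain, and noise scales.
\begin{enumerate}
\item[1)] The protocol is $\epsilon$-differentially private if and only if
$\epsilon\ge\mathcal E_1$.
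\item[2)] Let $0<\delta<1$. If $\mathcal E_2<\infty$, the protocol is
$(\epsilon,\delta)$-differentially private with
$\epsilon=\mathcal E_2^2/2+\mathcal E_2\sqrt{2\ln(1/\delta)}$. If
$\mathcal E_2=\infty$, it is not $(\epsilon,\delta)$-differentially private
for any finite $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:dp} is preserved under monotone limits of events. By the
monotone class theorem, it suffices to consider the messages up to a finite
time $T$.

Given a history $H$ and a transcript $\vartheta$, let $x^{H,\vartheta}$ solve
\eqref{eq:protocol} with $\theta=\vartheta$, and put
$R_j^H(k)=\vartheta_j(k)-x_j^{H,\vartheta}(s_j(k))$. The subtracted state
depends only on messages with index less than $k$. Hence the transcript has
the positive continuous density
\[
 f_H(\vartheta)=\prod_{k=0}^T\prod_{j=1}^N(2b_j(k))^{-n}
 \exp\bigl(-\|R_j^H(k)\|_1/b_j(k)\bigr),
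\]
and under $H$ the residuals $R_j^H(k)$ are the noises $w_j(k)$.

Let $H^a,H^b$ be adjacent and differ for Agent $i$. For a fixed $\vartheta$,
the difference $x^{H^a,\vartheta}-x^{H^b,\vartheta}$ vanishes for the other
agents and solves \eqref{eq:local} for Agent $i$. Thus
$R_i^{H^b}(k)=R_i^{H^a}(k)+D(k)$, where
\[
 D(k)=\sum_{r=-d}^0\Gamma_{h,i}(s_i(k),r)\bigl(x_i^a(r)-x_i^b(r)\bigr)
\]
does not depend on $\vartheta$. Consequently,
\begin{equation}\label{eq:llr}
 \ln\frac{f_{H^a}(\vartheta)}{f_{H^b}(\vartheta)}
 =\sum_{k=0}^T\frac{\|R_i^{H^a}(k)+D(k)\|_1-\|R_i^{H^a}(k)\|_1}{b_i(k)} .
\end{equation}
By the triangle inequality, the array of all entries of $D(k)/b_i(k)$,
$k\ge0$, has $\ell^p$ norm at most $\mathcal E_p$. Equality holds for an
\emph{extremal pair}, whose histories differ by $\Delta_H$ in a single
coordinate at a maximizing $(i,r)$ in \eqref{eq:E}.

1) The sum \eqref{eq:llr} is at most $\mathcal E_1$, which proves sufficiency.
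For necessity, take an extremal pair and let $\vartheta$ be the noise-free
transcript of $H^a$. Then $R^{H^a}=0$, and \eqref{eq:llr} equals
$\sum_{k\le T}\|D(k)\|_1/b_i(k)$. Apply \eqref{eq:dp} to balls shrinking to
$\vartheta$, and then let $T\to\infty$. This gives
$\epsilon\ge\mathcal E_1$.

2) The first assertion is the usual composition argument \cite{DRV}. Under
$H^a$, \eqref{eq:llr} is a sum of independent terms, one for each entry $u$ of
the array. Such a term lies in $[-|u|,|u|]$ and has mean
$|u|+e^{-|u|}-1\le u^2/2$. By Hoeffding's inequality, the sum exceeds the
stated $\epsilon$ with probability at most $\delta$. This implies
\eqref{eq:dp}.

If $\mathcal E_2=\infty$, take an extremal pair and keep only the coordinate
in which it differs. Put $u_k=D(k)/b_i(k)$ and $V_T=\sum_{k\le T}u_k^2$. The
statistic $V_T^{-1}\sum_{k\le T}u_kR_i^{H^b}(k)/b_i(k)$ has mean $1$ under
$H^a$ and mean $0$ under $H^b$. Its variance is $2/V_T\to0$ in both cases.
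The event that it exceeds $1/2$ violates \eqref{eq:dp} for large $T$.
\end{proof}

We first apply this formula to the design of \cite{WZWZ}.

\begin{corollary}\label{cor:power}
Let $c(k)=a_1(k+a_2)^{-\beta}$ and $b_j(k)=b_0(k+a_2)^\gamma$, where
$a_1,a_2,b_0>0$, $1/2<\beta\le1$, and $0\le\gamma<\beta-1/2$. If $\beta=1$,
assume also that $\kl a_1+\gamma>1$. Suppose that \textup{(A1)},
\textup{(B1)}, and \textup{(B2)} hold with $k-\varphi(k)=o(k^\beta)$ and
$B(k)=o(k^\beta)$. Then both forms of strong consensus hold, and
$\mathcal E_1\le C/b_0$, where $C$ depends only on
$\Delta_H,a_1,a_2,\beta,\gamma,\kl,\ku,\varphi$, and $B$. In particular, any
budget $\epsilon^\star>0$ is met when $b_0\ge C/\epsilon^\star$.
\end{corollary}

\begin{proof}
We have $S(k+1)-S(\varphi(k))\to0$, so Remark~\ref{rem:e} gives (A3). Choose
$t_0$ large and $t_{l+1}=t_l+\lceil t_l^\beta\rceil$. Each block has total
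gain at most $2a_1$. On it, $c(k)\ge a_1(2t_l+a_2)^{-\beta}$, while
$t_{l+1}-t_l-B(t_{l+1})\ge t_l^\beta/2$. Thus (B2) implies (A2). Since
$2\beta-2\gamma>1$, Theorem~\ref{thm:consensus} gives consensus.

By (B1), $\sum_{u<t}(\kappa_i(u)-\kl)\ge-\kl B(t)$ for all $t$. Summation by
parts yields
\[
 K_i(k)\ge\kl S(k)-\kl\Bigl[c(k)B(k)+\sum_{t=1}^k(c(t-1)-c(t))B(t)\Bigr].
\]
The bracket would equal $S(k)$ if $B(t)$ were replaced by $t$. Since
$B(t)=o(t)$ and $S(k)\to\infty$, it is $o(S(k))$. By \eqref{eq:h},
$K_i(s_i(k))\ge K_i(k)-\ku h$. Lemma~\ref{lem:local} now gives
\[
 \mathcal E_1\le\frac{\Delta_HC_he^{\ku h}}{b_0}
 \sum_{k\ge0}(k+a_2)^{-\gamma}e^{-(\kl-o(1))S(k)} .
\]
The series converges, because $S(k)$ has order $k^{1-\beta}$ for $\beta<1$,
and $S(k)\sim a_1\ln k$ for $\beta=1$.
\end{proof}

\begin{remark}
For $\beta=1$, the joint result of \cite{WZWZ} requires $\rho_Ha_1+\gamma>1$
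for a certified rate $\rho_H$. The rate supplied by its general sensitivity
theorem is smaller than $\frac12\min_i\kappa_i$. The full rate
$\min_i\kappa_i$ is obtained there for one example, by a ratio argument.
Corollary~\ref{cor:power} gives the full rate in general. We do not claim to
cover every nonvanishing gain allowed by the spectral condition in the
consensus theorems of \cite{WZWZ}.
\end{remark}

The next proposition is the core of the impossibility result. It assumes
nothing about the shape of the gain. If the gain is stable on one test
network, then the agents forget their histories slowly on another.

\begin{proposition}\label{prop:lower}
Let $N\ge6$ and $b_j(k)=b(k)$ with $\inf_kb(k)>0$. Suppose that a gain
sequence gives consensus in probability on every network in $\Net_0$. Then
\begin{equation}\label{eq:necessary}
 \sum_{k:\ c(k)>0}b(k)^{-2}=\infty,
\end{equation}
and there is a network in $\Net_0$ on which
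\begin{equation}\label{eq:lower}
 \liminf_{k\to\infty}k^{\nu/\tau}\,|\Gamma_{h,1}(s_1(k),0)|>0 .
\end{equation}
If also $\sum_kk\,c(k)^2<\infty$, then \eqref{eq:lower} holds with any
positive exponent in place of $\nu/\tau$.
\end{proposition}

\begin{proof}
All test networks use one graph. Agents $1,\dots,6$ form a directed cycle, in
which Agent $j$ listens to Agent $j+1$ modulo $6$. Every other agent listens
to Agent $1$. At time $k$, all links have the same weight $\kappa(k)$, all
agents use the same sampling time $s(k)\ge0$, and $\iota_{ij}(k)=k$. We look
at one state coordinate.

\emph{Step 1: the gain is square summable.}
Take $\kappa(k)=\ku$ and $s(k)=k$. The average state of the cycle has the
independent increments $\frac16\ku c(k)\sum_{j=1}^6w_j(k)$, and it converges
in probability. The characteristic function of its limit is nonzero at some
$\omega\ne0$, so
\[
 \prod_{k\ge0}\bigl(1+\omega^2\ku^2c(k)^2b(k)^2/36\bigr)^{-6}>0 .
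\]
Hence $\sum_kc(k)^2b(k)^2<\infty$, and therefore $\sum_kc(k)^2<\infty$.

Choose $k_1\ge2$ such that $k_1(1/q-1)\ge1$ and $\ku c(k)\le1/2$ for
$k\ge k_1$. For $m\ge0$, put
\[
 P_m=\lceil k_1q^{-m}\rceil,\qquad g_m=\ku\,[S(P_{m+1})-S(P_m)],\qquad
 \hat g_m=\min\{g_m,2\}.
\]
If $k\in[P_m,P_{m+1})$, then $qk<k_1q^{-m}\le P_m$. On this window, both the
\emph{fresh} sample $s(k)=k$ and the \emph{frozen} sample $s(k)=P_m$ are
therefore allowed by (A1).

\emph{Step 2: stability bounds the average of $\hat g_m$.}
Take $\kappa(k)=\ku$, fresh samples before $k_1$, and frozen samples on every
window. This network is in $\Net_0$. A noise-free solution is the difference
of two solutions driven by the same noises, so its disagreement tends to
zero. By linearity, the same is true of complex solutions.

Let $\zeta=e^{\mathrm i\pi/3}$. On the cycle, \eqref{eq:network} has the
solution $y_j(k)=\zeta^jY(k)$, where $Y(0)=1$ and
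\[
 Y(k+1)=Y(k)+\ku c(k)(\zeta-1)Y(s(k)).
\]
Thus $Y(k)\to0$. For real $x$ we have $|1+x(\zeta-1)|^2=1-x+x^2\ge3/4$.
Hence $Y(k_1)\ne0$, and
\begin{equation}\label{eq:product}
 \frac{|Y(P_{m+1})|^2}{|Y(k_1)|^2}=\prod_{l=0}^m(1-g_l+g_l^2)\longrightarrow0 .
\end{equation}
The factors are positive, so \eqref{eq:product} forces $\sum_lg_l=\infty$,
that is, $\sum_kc(k)=\infty$. Together with Step 1 and the Cauchy--Schwarz
inequality, this proves \eqref{eq:necessary}.

Next, $1-x+x^2\ge\exp(\min\{x,2\}-1)$ for all $x\ge0$. For $x\le2$, this is
the inequality $1+u+u^2\ge e^u$ with $u=x-1\in[-1,1]$. For $x>2$, the left
side exceeds $3$. Since the products in \eqref{eq:product} are bounded,
\begin{equation}\label{eq:average}
 \sum_{l=0}^m\hat g_l\le m+C,\qquad m\ge0 .
\end{equation}

\emph{Step 3: a network that forgets slowly.}
Choose $\kappa'\in[\kl(1-1/k_1),\kl]$ with $\kappa'c(k)\ne1$ for all $k<k_1$.
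Before $k_1$, use the weight $\kappa'$ and fresh samples. On the $m$th window,
use
\[
 \text{the weight $\kl$ and fresh samples if }g_m\le2,\qquad
 \text{the weight $\ku$ and frozen samples if }g_m>2 .
\]
The total shortfall of the weights below $\kl$ is at most $\kl$. Since
$B\ge1$, this network is in $\Net_0$, with $\alpha_0=\kl$.

Write $G(k)=\Gamma_{h,1}(k,0)$, so that
$G(k+1)=G(k)-\kappa(k)c(k)G(s(k))$. The choice of $\kappa'$ gives
$G(k_1)\ne0$. On a fresh window, the inequality $1-x\ge e^{-x-x^2}$ for
$0\le x\le1/2$ gives
\[
 |G(k)|\ge|G(P_m)|\exp\Bigl(-\nu\hat g_m
 -\kl^2\sum_{u=P_m}^{P_{m+1}-1}c(u)^2\Bigr),\qquad P_m\le k\le P_{m+1}.
\]
On a frozen window, $G(s(k))=G(P_m)$ and
$|G(P_{m+1})|=(g_m-1)|G(P_m)|\ge|G(P_m)|$. Since $\sum_kc(k)^2<\infty$, it
follows that
\begin{equation}\label{eq:G}
 |G(s(k))|\ge C^{-1}\exp\Bigl(-\nu\sum_{l=0}^m\hat g_l\Bigr),
 \qquad k\in[P_m,P_{m+1}).
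\end{equation}
On this window $m\le(\ln k)/\tau$. Hence \eqref{eq:average} and \eqref{eq:G}
imply \eqref{eq:lower}.

Finally, suppose that $\sum_kk\,c(k)^2<\infty$. The sums of $1/k$ over the
windows are bounded, so the Cauchy--Schwarz inequality gives $g_m\to0$. The
sum in \eqref{eq:G} is then $o(m)$, which proves the last assertion.
\end{proof}

We can now prove the main theorem. For the gain \eqref{eq:pulse}, put
\[
 Q_m:=\kl\,g\sum_{l=0}^{m-1}\bigl(1-B(U_l)/\ell_l\bigr)_+ .
\]

\begin{theorem}\label{thm:main}
Let $b_j(k)=b_0(k+1)^\gamma$ with $\gamma\ge0$, and let $\epsilon^\star>0$.
\begin{enumerate}
\item[1)] Suppose that $\gamma<1/2$ and $(1-\gamma)\tau<\nu$. Choose
$g\in(0,1/\ku)$ and $\eta>0$ such that
\begin{equation}\label{eq:choice}
 (1-\gamma)\ln\frac{1+\eta}{q}<\kl\,g ,
\end{equation}
and use the gain \eqref{eq:pulse} with $\ell_m=\lceil\eta T_m\rceil$. Then
\begin{equation}\label{eq:budget}
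 \mathcal B:=\frac{\Delta_H}{1-\gamma}\sum_{m=0}^\infty
 T_{m+1}^{1-\gamma}e^{-Q_m}<\infty .
\end{equation}
If $b_0\ge\mathcal B/\epsilon^\star$, then on every network in $\Net$ the
protocol achieves mean square strong consensus, almost sure strong consensus,
and $\epsilon^\star$-differential privacy.
\item[2)] Suppose that $N\ge6$, and that $\gamma\ge1/2$ or
$(1-\gamma)\tau\ge\nu$. For every gain sequence and every $b_0>0$, there is a
network in $\Net_0$ on which consensus in probability fails, or on which the
protocol is not $\epsilon$-differentially private for any finite $\epsilon$.
\item[3)] If $N\ge6$ and $\tau\ge2\nu$, the conclusion of \textup{2)} holds
with any positive nondecreasing scale $b_j(k)=b(k)$ in place of the power
law. If $\tau<2\nu$, then \textup{1)} applies for some $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Condition \eqref{eq:choice} holds for $g$ close to $1/\ku$ and $\eta$
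small. Corollary~\ref{cor:pulse} gives both forms of consensus. It also shows
that Lemma~\ref{lem:local} applies with $C_h=1$, because $c(k)=0$ for $k<T_0$
and $\varphi(T_0)\ge1$. In particular, $|\Gamma_{h,i}|\le1$.

Let $m\ge1$ and $k\ge T_m$. Then $s_i(k)\ge U_{m-1}$, and (B1), applied to
each of the first $m$ pulses, gives $K_i(U_{m-1})\ge Q_m$. Hence
\begin{equation}\label{eq:upper}
 |\Gamma_{h,i}(s_i(k),r)|\le e^{-Q_m},\qquad k\ge T_m .
\end{equation}
Split the series \eqref{eq:E} into $[0,T_1)$ and the intervals
$[T_m,T_{m+1})$, $m\ge1$. Using $Q_0=0$ and
$\sum_{k<T}(k+1)^{-\gamma}\le T^{1-\gamma}/(1-\gamma)$, we obtain
$\mathcal E_1\le\mathcal B/b_0$. Since $Q_m/m\to\kl g$ and
$T_m^{1/m}\to(1+\eta)/q$, the root test and \eqref{eq:choice} show that
$\mathcal B<\infty$. Theorem~\ref{thm:privacy} gives the privacy assertion.

2) Suppose that some gain gives consensus in probability and a finite budget
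on each network in $\Net_0$. By Theorem~\ref{thm:privacy} and
Proposition~\ref{prop:lower},
\begin{equation}\label{eq:two}
 \sum_{k\ge1}b(k)^{-2}=\infty,\qquad
 \sum_{k\ge1}\frac{k^{-\nu/\tau}}{b(k)}<\infty .
\end{equation}
The first relation gives $\gamma\le1/2$, and the second gives
$(1-\gamma)\tau<\nu$. If $\gamma=1/2$, then Step 1 of
Proposition~\ref{prop:lower} shows that $\sum_kk\,c(k)^2<\infty$. The exponent
$\nu/\tau$ in \eqref{eq:two} can then be replaced by $1/2$, and the harmonic
series would converge. Thus \eqref{eq:threshold} holds, contrary to the
hypothesis.

3) The derivation of \eqref{eq:two} is valid for any positive nondecreasing
$b$. If $\tau\ge2\nu$, it gives $\sum_kk^{-1/2}/b(k)<\infty$. The terms of
this series decrease, so they are $O(1/k)$. Therefore $1/b(k)\le Ck^{-1/2}$
and $\sum_kb(k)^{-2}\le C\sum_kk^{-1/2}/b(k)<\infty$, which contradicts
\eqref{eq:two}. If $\tau<2\nu$, take $\gamma$ slightly below $1/2$.
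\end{proof}

\begin{remark}\label{rem:known}
The threshold concerns the worst network in a class, but knowing the graph
does not remove the barrier. Fix any $N\ge2$ and any $A$ with a spanning tree
and positive in-degrees. Let $b_j(k)=b_0(k+1)^\gamma$, $\gamma\ge0$, and
exclude exact cancellation by assuming that $\kappa_1c(k)\ne1$ for all $k$.
Suppose that consensus in probability and a finite budget hold for every
common sampling sequence $s(k)\in[\lfloor qk\rfloor,k]$, with
$\iota_{ij}(k)=k$. Then
\[
 (1-\gamma)\tau<g_*,\qquad\text{where } g_*=1+e^{-g_*}\approx1.278 .
\]
Indeed, let $\pi$ be the left null probability vector of the Laplacian. Then
$\pi^\top A=(\pi_j\kappa_j)_j\ne0$, and Step 1 of
Proposition~\ref{prop:lower} applies to $\pi^\top x(k)$. Define $g_m$ with
$\kappa_1$ in place of $\ku$. In Step 3, keep the weights fixed and freeze the
samples exactly when $g_m>g_*$. Every window then multiplies $|G|$ by at least
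$e^{-g_*}$, up to the same summable correction. Hence
$|G(s(k))|\ge C^{-1}k^{-g_*/\tau}$ for $k\ge k_1$, and
Theorem~\ref{thm:privacy} gives the claim.
\end{remark}

Theorem~\ref{thm:main} retains two features of \cite{WZWZ}: the privacy is
pure, and every agent broadcasts at every step. Relaxing either one moves the
threshold.

\begin{theorem}\label{thm:variants}
Let $N\ge6$, $b_j(k)=b_0(k+1)^\gamma$ with $0\le\gamma<1/2$, and
$\epsilon^\star>0$.
\begin{enumerate}
\item[1)] Let $0<\delta<1$. Some gain and some $b_0$ give both forms of strong
consensus and $(\epsilon^\star,\delta)$-differential privacy on all of $\Net$
if and only if $(1/2-\gamma)\tau<\nu$.
\item[2)] Let $B$ be bounded. Suppose that the agents broadcast only at the
times of a deterministic set $\mathcal T\supseteq\{k:c(k)>0\}$. Some gain,
some $\mathcal T$, and some $b_0$ give both forms of strong consensus and
$\epsilon^\star$-differential privacy on all of $\Net_0$ if and only if
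$\gamma\tau<\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) For sufficiency, use the gain of Theorem~\ref{thm:main}, with
$1/2-\gamma$ in place of $1-\gamma$ in \eqref{eq:choice}. Consensus follows
from Corollary~\ref{cor:pulse}. By \eqref{eq:upper} and the root test,
\[
 \mathcal E_2^2\le\frac{\Delta_H^2}{(1-2\gamma)b_0^2}
 \sum_{m\ge0}T_{m+1}^{1-2\gamma}e^{-2Q_m}<\infty .
\]
Take $b_0$ large and apply Theorem~\ref{thm:privacy}. Conversely, that theorem
and \eqref{eq:lower} require $\sum_kk^{-2\nu/\tau-2\gamma}<\infty$, which is
the stated inequality.

2) On $\Net_0$, the omitted messages are never used. The states are therefore
unchanged, and the proof of Theorem~\ref{thm:privacy} applies with the series
\eqref{eq:E} restricted to $\mathcal T$. For necessity, \eqref{eq:necessary}
and \eqref{eq:lower} give
\[
 \sum_{k\in\mathcal T}(k+1)^{-2\gamma}=\infty,\qquad
 \sum_{k\in\mathcal T}(k+1)^{-\nu/\tau-\gamma}<\infty ,
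\]
and hence $\nu/\tau>\gamma$.

For sufficiency, choose $\beta\in(2\gamma,1)$ and $g<1/\ku$ with
$(\beta-\gamma)\tau<\kl g$. Use \eqref{eq:pulse} with
$\ell_m=\lceil T_m^\beta\rceil$, and let $\mathcal T=\bigcup_m[T_m,U_m)$. Then
$T_{m+1}/T_m\to1/q$, $B(U_m)/\ell_m\to0$, and
$\sum_mU_m^{2\gamma}/\ell_m<\infty$. Corollary~\ref{cor:pulse} gives
consensus. The bound \eqref{eq:upper} holds as before, so the privacy loss is
at most $\Delta_Hb_0^{-1}\sum_m\ell_mT_m^{-\gamma}e^{-Q_m}$. This series
converges by the root test, and a large $b_0$ meets the budget.
\end{proof}

\section{Numerical example}

The numbers in this section are evaluations of the formulas above; no
simulation is involved. For $\nu=1$ and $N\ge6$, the table gives the supremum
of the admissible delay fraction $1-q$.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $\gamma=0$ & $\gamma=0.25$ & $\gamma\uparrow1/2$\\
\hline
Theorem~\ref{thm:main} & 0.632 & 0.736 & 0.865\\
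Theorem~\ref{thm:variants}, $(\epsilon,\delta)$-privacy & 0.865 & 0.982 & 1\\
Theorem~\ref{thm:variants}, silent periods & 1 & 0.982 & 0.865\\
\hline
\end{tabular}
\end{center}

For a concrete design, consider the five-agent example of \cite{WZWZ}. All its
in-degrees equal $1$, and it has $d=1$, $\Delta_H=0.05$, $\gamma=0.05$, and
$\epsilon^\star=4$. We replace its unit delay by arbitrary delays with
$q=1/2$, so the age of the data may be about half of the elapsed time.

Take $g=0.95$ and $\eta=0.1$. The pulses start at $4,12,30,68,152,\dots$.
From $T_{m+1}\le2.2\,T_m+4$ we get $T_{m+1}\le15.34\cdot2.2^m$. Since the
in-degrees are exactly $1$, the bound \eqref{eq:upper} holds with $0.95m$ in
place of $Q_m$. As $0.95(1-\ln2.2)>0.2$,
\[
 \mathcal E_1\le\frac{0.05}{0.95\,b_0}\cdot\frac{15.34^{0.95}}{1-e^{-0.2}}
 <\frac{3.9}{b_0}.
\]
Thus $b_0=1$ meets the budget. The same certificate holds if the graph
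switches arbitrarily among finitely many graphs, each with a spanning tree and
unit in-degrees.

\section{Conclusion}

For the Laplace message-perturbation protocol with noise scale of order
$k^\gamma$, $\gamma\ge0$, and at least six agents, strong consensus and
infinite-horizon privacy of the initial histories can be guaranteed on the
class $\Net$ exactly when $\gamma<1/2$ and $(1-\gamma)\ln(1/q)<\nu$. The
restriction on the delay comes from the privacy requirement, and an explicit
pulse gain covers the whole feasible range.

Three questions are not settled here. The exact threshold for a given graph,
or for at most five agents, remains open; Remark~\ref{rem:known} gives only a
bound. The lower bound uses stale samples at the sender, so the threshold may
be larger when all delay arises in transit. Finally, switching that depends on
the messages, as in event-triggered communication, is outside our model.

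\appendix

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

Put $\lambda=\ku/\mu<1$ and $\psi_k=1-z(k+1)/z(k)\in[0,1)$. We say that a real
sequence $y$ has the property $\mathcal P(k)$ if $y(s)/z(s)$ is nonnegative
and nondecreasing on $\varphi(k)\le s\le k$. In that case,
$0\le y(\sigma_{ij}(k))\le y(k)z(\varphi(k))/z(k)$. For $k\ge k_0$, the left
inequality in (A3) then gives
\begin{equation}\label{eq:cone}
 y(k)-c(k)\sum_ja_{ij}(k)y(\sigma_{ij}(k))
 \ge(1-\lambda\psi_k)y(k)\ge\frac{z(k+1)}{z(k)}\,y(k).
\end{equation}
Since $\varphi$ is nondecreasing, a solution of \eqref{eq:local} with
$\mathcal P(k)$ also has $\mathcal P(k+1)$.

Let $t\ge k_0$. The sequence $\Gamma_i(\cdot,t)$ has $\mathcal P(t)$, so it is
positive on $k\ge t$. By \eqref{eq:local}, it is nonincreasing there. If
$\varphi(k)\ge t$, this monotonicity gives
\[
 \Gamma_i(k+1,t)\le(1-c(k)\kappa_i(k))\Gamma_i(k,t)
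 \le e^{-c(k)\kappa_i(k)}\Gamma_i(k,t).
\]
By \eqref{eq:mass}, the sum of $c(k)\kappa_i(k)$ over the remaining $k\ge t$
is at most $\lambda<1$. Hence
\begin{equation}\label{eq:Gamma}
 0<\Gamma_i(k,t)\le e^{1-K_i(k)+K_i(t)},\qquad k\ge t\ge k_0 .
\end{equation}

Now let $y=\Gamma_{h,i}(\cdot,r)$ and $F=e^{\ku S(k_0)}$. Induction in
\eqref{eq:local} gives $|y(k)|\le F$ for $k\le k_0$. Since $e^{K_i(k)}\le F$
in this range, the lemma holds there. For $k\ge k_0$, treat the terms with
time stamps before $k_0$ as inputs:
\begin{equation}\label{eq:truncate}
 y(k)=\Gamma_i(k,k_0)y(k_0)+\sum_{t=k_0}^{k-1}\Gamma_i(k,t+1)f(t),\qquad
 f(t)=-c(t)\sum_{j:\ \sigma_{ij}(t)<k_0}a_{ij}(t)y(\sigma_{ij}(t)).
\end{equation}
If $f(t)\ne0$, then $\varphi(t)<k_0$. By \eqref{eq:mass}, we have
$\sum_t|f(t)|\le F$, and $K_i(t+1)\le K_i(k_0)+1$ whenever $f(t)\ne0$.
Therefore \eqref{eq:Gamma} gives $|y(k)|\le(e+e^2)F^2e^{-K_i(k)}$, and
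$e+e^2<11$.

Finally, suppose that $k_0=0$ and that $c(k)=0$ whenever $\varphi(k)<0$. Then
$f\equiv0$. Moreover, for $t=0$ the remaining steps in the proof of
\eqref{eq:Gamma} have zero gain, so $\Gamma_i(k,0)\le e^{-K_i(k)}$. Thus
$C_h=1$ is admissible. \qed

\section{Proof of Lemma~\ref{lem:network}}\label{app:network}

We use the notation of Appendix~\ref{app:local}, and apply $\mathcal P(k)$ to
vector sequences componentwise. If a solution of \eqref{eq:network} has
$\mathcal P(k)$ for some $k\ge k_0$, then \eqref{eq:cone} gives
\begin{equation}\label{eq:step}
 y_i(k+1)\ge(1-\lambda\psi_k)y_i(k)+c(k)\sum_ja_{ij}(k)y_j(\sigma_{ij}(k)).
\end{equation}
The last sum is nonnegative. Hence the property and \eqref{eq:step} persist at
all later times.

In (A2), we may assume that $t_0\ge k_0$ and $\alpha\le1$. Each block
$I_l=[t_l,t_{l+1})$ has total gain at least $\alpha/\ku$. By merging a fixed
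number of consecutive blocks and enlarging $M$, we may assume that each block
has total gain greater than $1/\mu$. Then \eqref{eq:mass} implies
\begin{equation}\label{eq:blocks}
 \varphi(t_{l+1})\ge t_l,\qquad l\ge0 .
\end{equation}
Put
\[
 L=2N^2+1,\qquad \omega=e^{-\Lambda ML},\qquad
 \beta_0=\tfrac12\omega(\omega\alpha)^{N-1},\qquad
 \chi=(1-\lambda)\beta_0\in(0,1).
\]

\emph{Step 1: a lower bound spreads to all agents.}
Let $y$ solve \eqref{eq:network} on $k\ge t_l$, and suppose that both $y$ and
the solution $\one-y$ have $\mathcal P(t_l)$. The right inequality in (A3)
gives $z(k)/z(s)\ge\omega$ for $t_l\le s\le k\le t_{l+L}$. Dividing
\eqref{eq:step} by $z(k+1)$ and summing, we obtain
\begin{equation}\label{eq:spread}
 y_i(k)\ge\omega\Bigl[y_i(t_l)+\sum_{u=t_l}^{k-1}c(u)\sum_j
 a_{ij}(u)y_j(\sigma_{ij}(u))\Bigr],\qquad t_l\le k\le t_{l+L}.
\end{equation}
Among the $N^2$ blocks $I_{l+1},I_{l+3},\dots,I_{l+2N^2-1}$, select $N-1$
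whose spanning trees have a common root $i_0$. After exchanging $y$ and
$\one-y$ if necessary, $y_{i_0}(t_l)\ge1/2$. By \eqref{eq:spread},
$y_{i_0}\ge\omega/2$ on $[t_l,t_{l+L}]$.

Let $I_m$ be a selected block. Suppose that $y_j\ge a>0$ on
$[t_{m-1},t_{l+L}]$ for all $j$ in a proper subset of the agents that contains
$i_0$. The tree of $I_m$ has a link from this subset to some Agent $i$ outside
it. By \eqref{eq:blocks}, all time stamps used in $I_m$ are at least
$t_{m-1}$. Hence \eqref{eq:spread} gives $y_i\ge\omega\alpha a$ on
$[t_{m+1},t_{l+L}]$. The next selected block has index at least $m+2$, so the
argument can be repeated with one more agent and the bound $\omega\alpha a$.
After $N-1$ repetitions,
\[
 y_i(k)\ge\beta_0\qquad\text{for all $i$ and all }k\in[t_{l+L-1},t_{l+L}].
\]

\emph{Step 2: contraction.}
For $k\in[t_{l+L-1},t_{l+L})$, inequality \eqref{eq:step} and the definition
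of $\chi$ give
\[
 y_i(k+1)-\chi\ge(1-\psi_k)(y_i(k)-\chi)+\psi_k\bigl[(1-\lambda)y_i(k)-\chi\bigr]
 \ge(1-\psi_k)(y_i(k)-\chi)\ge0 .
\]
By \eqref{eq:blocks}, $y-\chi\one$ has $\mathcal P(t_{l+L})$. So do
$\tilde y=(y-\chi\one)/(1-\chi)$ and $\one-\tilde y=(\one-y)/(1-\chi)$. Both
steps can therefore be applied to $\tilde y$ from time $t_{l+L}$. By
iteration, the values $y_i(k)$ with $k\ge t_{l+mL}$ lie in an interval of
length $(1-\chi)^m$ that does not depend on $i$ or $k$. Thus all components
have a common limit $y^*$, and
\begin{equation}\label{eq:contract}
 |y_i(k)-y^*|\le(1-\chi)^m,\qquad k\ge t_{l+mL}.
\end{equation}

\emph{Step 3: the fundamental solution.}
Let $t\ge k_0$ and $y=\Phi(\cdot,t)\mathbf e_j$. Both $y$ and
$\Phi(\cdot,t)(\one-\mathbf e_j)$ have $\mathcal P(t)$. Each difference in
\eqref{eq:network} compares two states with the same time stamp, so
$\Phi(k,t)\one=\one$ for $k\ge t$. Hence the entries of $y$ lie in $[0,1]$.

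Let $l\ge1$ be the least index with $t_{l-1}\ge t$. Then $\varphi(t_l)\ge t$,
so both $y$ and $\one-y$ have $\mathcal P(t_l)$, and \eqref{eq:contract} holds
with a limit $p_j(t)\in[0,1]$. For $t\le k\le t_{l+(m+1)L}$,
\[
 S(k)-S(t)\le S(t_0)+2M+(m+1)LM .
\]
This proves \eqref{eq:Phi} uniformly in $t\ge k_0$, with
$\varrho=-\ln(1-\chi)/(LM)$.

It remains to consider an arbitrary sequence that solves \eqref{eq:network} on
$k\ge k_0$. As in \eqref{eq:truncate}, treat the terms with time stamps before
$k_0$ as inputs. Only finitely many of them are nonzero, since
$\varphi(k)\to\infty$. For large $k$, the sequence is therefore a fixed finite
linear combination of columns of matrices $\Phi(k,t')$ with $t'\ge k_0$. It
converges to a multiple of $\one$, with an error $O(e^{-\varrho S(k)})$. This
proves the last assertion of the lemma. Applied to the columns of
$\Phi(\cdot,t)$ for the finitely many $t<k_0$, it also proves \eqref{eq:Phi}
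for those $t$, after enlarging $C$. \qed

\end{document}
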